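# Topological Inductive Biases for Identifiable Unsupervised Learning with Additive Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing identifiability theorems for additive decoders rely on the corners of a latent cube or on a linear independence assumption for second derivatives. We show that neither is needed when the factors range over closed manifolds, such as circles, spheres or rotation groups. Our main theorem states that every closed real-analytic submanifold of Euclidean space is a direct Minkowski sum of indecomposable submanifolds in exactly one way. There is no genericity assumption and no restriction on dimension or codimension. The proof shows that injectivity forces the curvatures of different factors apart, since a coincidence would produce a bounded open set of volume zero. We deduce identifiability from an arbitrarily small patch of data, and an extension to factors ranging over balls. We also bound the disentangling error by the training error plus a sampling term whose exponent involves the dimension of the largest factor only.

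## 1 Introduction

Disentangled representations cannot be learned from unlabelled data without inductive biases (Locatello et al. 2019). Pan, Niu, and Zhang (2023) proposed to find such biases in the global geometry of the data manifold. Their α-structure asks that the decoder be a sum of curves, one for each coordinate of a latent cube, and they show that such decoders are identifiable.

The cube is a special latent space. The edges leaving a vertex of the data manifold are the unknown curves themselves, so the boundary displays the answer. Many factors offer no such help. Hue and azimuth range over circles, a lighting direction over a sphere, and a pose over $SO(3)$.

For multidimensional factors, existing theorems instead assume that second derivatives belonging to different factors are linearly independent (Lachapelle et al. 2023; Brady et al. 2025; Matthes, Han, and Shen 2025). Some hypothesis is needed, since already Lie found curved surfaces that are sums of curves in two ways (see Little 1983). This leaves open whether global geometry by itself determines the factors.

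In this paper we prove that it does for analytic data whose factors are closed manifolds or balls. For closed factors, the nonlinearity that identifiability requires turns out to follow from topology.

We state the identifiability results in Sec. 2 and the learning guarantee in Sec. 3. We discuss earlier work in Sec. 4, give examples in Sec. 5, and conclude in Sec. 6. The supplementary after the references contains the proofs.

## 2 Topological Inductive Biases

We call a manifold *closed* if it is compact, connected and without boundary. *Analytic* means real-analytic.

Let $\mathcal M\subset\mathbb R^D$ be a submanifold with local parametrization $\phi$, and let $\nu$ be normal to it at $x$. The *second fundamental form* is $\mathrm{II}_\nu(u,v)=\langle\nu,\partial^2\phi(u,v)\rangle$, regarded as a form on $T_x\mathcal M$. When $\mathrm{II}_\nu$ is nondegenerate, $\mathrm{II}_\nu^{-1}\mathrm{II}_\eta$ denotes the operator $S$ with $\mathrm{II}_\nu(Su,v)=\mathrm{II}_\eta(u,v)$.

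**Notations** For compact connected $C^1$ submanifolds $\mathcal M_i\subset\mathbb R^D$, possibly with boundary, we write
$$\mathcal M=\mathcal M_1\oplus\cdots\oplus\mathcal M_K$$
if addition is a diffeomorphism $\prod_i\mathcal M_i\to\mathcal M$. The linear spans of the summands may overlap arbitrarily. We let $\pi_i:\mathcal M\to\mathcal M_i$ be the $i$-th component of the inverse map. Its differential $P_i=d\pi_i$ is the $i$-th projection of the splitting $T_x\mathcal M=\bigoplus_iT_{\pi_ix}\mathcal M_i$. A closed submanifold of positive dimension is *indecomposable* if it is not such a sum of two submanifolds of positive dimension.

**Model Identifiability Definition** We extend the definitions of Pan, Niu, and Zhang (2023) from intervals to more general factors.

**Definition 1** (α-structure). *Let $\mathcal Z=\prod_{i=1}^K\mathcal Z_i$, where each $\mathcal Z_i$ has positive dimension and is a closed manifold or a compact Euclidean ball. An α-decoder is a $C^1$ embedding $f:\mathcal Z\to\mathbb R^D$ of the form*
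$$f(z)=\sum_{i=1}^Kf_i(z_i).\tag{1}$$
*Its summands are the sets $\mathcal M_i=f_i(\mathcal Z_i)$.*

**Definition 2.** *Two α-decoders are equivalent, $f\sim g$, if they differ by a permutation of the factors and a diffeomorphism of each factor.*

For decoders with the same image, equivalence means that the summands agree up to order and translation.

### 2.1 α-Structure

Our main result is a unique factorization theorem (see supplementary for proof).

**Theorem 1** (unique decomposition). *Let $\mathcal M\subset\mathbb R^D$ be a closed analytic submanifold of positive dimension. Suppose that $\mathcal M=\bigoplus_i\mathcal M_i=\bigoplus_j\mathcal N_j$, translated so that every summand contains $0$. Then all summands are analytic, and*
$$\mathcal M_i=\bigoplus_j(\mathcal M_i\cap\mathcal N_j),\qquad \mathcal N_j=\bigoplus_i(\mathcal M_i\cap\mathcal N_j).\tag{2}$$
*Hence $\mathcal M$ is a direct sum of indecomposable submanifolds, which are unique up to order and translation.*

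The next theorem also allows balls, which include intervals and bounded object slots.

**Theorem 2** (α-identifiability). *Let $f$ and $g$ be α-decoders with the same image, with $f$ analytic. Suppose that the boundaryless summands of both are indecomposable. Then $f\sim g$.*

The two latent spaces are not assumed equal, so the data determine the number, dimensions and topology of the factors. Indecomposability only prevents a model from grouping several factors into one.

Both theorems rest on the following statement.

**Proposition 1** (separation of curvatures). *Let $\mathcal M=\bigoplus_i\mathcal M_i$ be closed and analytic. Consider triples $(x,\nu,\eta)$ with $\nu,\eta$ normal to $\mathcal M$ at $x$. On an open set of triples of full measure, $\mathrm{II}_\nu$ is nondegenerate, and the restrictions of $\mathrm{II}_\nu^{-1}\mathrm{II}_\eta$ to the spaces $T_{\pi_ix}\mathcal M_i$ have pairwise disjoint complex spectra.*

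For example, if all factors are circles, their directions at a random data point are the eigenvectors of one matrix built from two random normals.

Intuitively, an eigenvalue that two factors persistently share makes a piece of each lie in a common affine subspace, where their sum is a hypersurface. Analyticity extends both pieces to cycles. By injectivity, the sum of these cycles encloses a region. But a sum of two cycles always encloses signed volume zero.

Prop. 1 also constrains a learner that sees only a patch of the data and knows nothing about its topology. Call $\mathcal M_i$ *locally indecomposable* if no open subset of it is the image of an additive $C^1$ embedding of a product of two open balls of positive dimension. Every curve has this property.

**Theorem 3** (identifiability from a patch). *Let $\mathcal M=\bigoplus_i\mathcal M_i$ be closed and analytic. Let $g(w)=\sum_jg_j(w_j)$ be a $C^2$ local diffeomorphism into $\mathcal M$, defined on a product of connected boundaryless manifolds $\mathcal W_j$. Then:*

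1. *Every map $\pi_i\circ g$ is additive in the blocks $w_j$.*
2. *Each one-dimensional block $w_j$ affects exactly one of these maps.*
3. *If $\mathcal M_i$ is locally indecomposable, then $\pi_i\circ g$ depends on a single block.*

### 2.2 β-Structure

The β-structure of Pan, Niu, and Zhang (2023) is the weaker requirement that $\nabla_{\partial_i}\partial_j=0$ for $i\ne j$, where $\nabla$ is the Levi-Civita connection. They obtain identifiability for it on a cube as well. On closed factors the two structures behave differently.

Let $f(u,v)=(\cos u,\sin u,\cos v,\sin v)$. For any smooth $2\pi$-periodic $\psi$, the map $g(u,v)=f(u+\psi(v),v)$ embeds the torus with the same image. The metric is flat and $\partial_ug$ is a parallel field, so $g$ has β-structure. It is not equivalent to $f$ unless $\psi$ is constant. Thus Thm. 2 fails for the β-structure.

## 3 The Model

We consider an autoencoder with an additive decoder, trained on reconstruction alone. Let $f$ be an analytic α-decoder on $\mathcal Z$ with closed indecomposable summands $\mathcal M_i$, and put $d=\max_i\dim\mathcal M_i$.

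The samples $x_1,\dots,x_N$ are drawn independently from a density on $\mathcal M=f(\mathcal Z)$ that is bounded above and away from zero. The factors may be dependent.

Fix an integer $s\ge2$. Let $\mathcal G$ be a $C^s$-bounded set of maps on $\mathcal Z$ whose $C^1$ closure consists of α-decoders.

**The Training Objective** For $g\in\mathcal G$, the reconstruction loss under the best encoder is
$$\mathcal L(g)=\frac1N\sum_{k=1}^N\operatorname{dist}\big(x_k,g(\mathcal Z)\big)^2.\tag{3}$$

**Theorem 4** (reconstruction controls disentangling). *There are $C$ and $N_0$, depending on $f$, $\mathcal G$, $s$ and the density bounds, with the following property. For $N\ge N_0$, with probability at least $1-1/N$, the summands $\mathcal N_i$ of every $g\in\mathcal G$ can be ordered and translated so that*
$$\sum_i\big\|\operatorname{dist}(\cdot,\mathcal N_i)\big\|_{L^2(\mathcal M_i)}\le C\left(\sqrt{\mathcal L(g)}+\Big(\frac{\log N}{N}\Big)^{s/d}\right).\tag{4}$$

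Moving the samples changes $\sqrt{\mathcal L}$ by at most their root-mean-square displacement. An adversarial perturbation of the data therefore affects the bound only linearly.

For comparison, the minimax Hausdorff rate for a general $C^s$ manifold has exponent $s/\dim\mathcal M$ (Aamari and Levrard 2019). With circular factors, the exponent in Eq. (4) is $s$ for every $K$.

## 4 Related Work

**Connection to Additive Decoders** Lachapelle et al. (2023) identify blocks of dimensions $d_i$ under *sufficient nonlinearity*, which requires $D\ge\sum_i\big(d_i+d_i(d_i+1)/2\big)$. Brady et al. (2025) and Matthes, Han, and Shen (2025) weaken this assumption, but still separate the spans of the second derivatives of different blocks. Their theorems need neither compactness nor analyticity. Ours use both and make no assumption on second derivatives. Simon, Frossard, and De Vleeschouwer (2026) study orthogonal Jacobians, using the faces and corners of a cube. Thm. 4 is an unsupervised counterpart of the dimension reduction of Stone (1985) for additive regression.

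**Connection to Decomposition Theorems** Uniqueness is known for line-free convex sets whose summands have independent spans (Gruber 1970). There are also uniqueness theorems for orthogonal products of metric spaces (Foertsch and Lytchak 2008; Lytchak 2026). The summands in Thm. 1 need be neither independent in that sense nor orthogonal.

Local uniqueness in our setting is false. Theta divisors of Jacobians are sums of curves in two ways (see Little 1983). The theta divisor of a cubic threefold is the image of a difference map of degree six on pairs of points of a surface (Clemens and Griffiths 1972). Our proof excludes all such exceptions without classifying them.

**Connection to Existing Techniques** Lemma 3 below is an affine version of the classical argument that a multiple principal curvature is constant along its leaves (see Cecil and Ryan 2015). Diagonalizing a pencil to recover factors goes back to Jennrich (Harshman 1970). The sampling step in Thm. 4 follows Cohen, Davenport, and Leviatan (2013). To our knowledge, the use of the volume obstruction of Lemma 2 to obtain unique decomposition is new.

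## 5 Examples

We first give two cases outside the reach of the linear independence conditions.

Take the standard $S^2\times S^2\subset\mathbb R^6$ and perturb each sphere slightly, generically and analytically in $\mathbb R^6$. The sum remains embedded. At almost every point, the second derivatives of each factor span the whole normal plane, so those conditions fail there. Thm. 1 nevertheless identifies both spheres.

Thm. 2 similarly identifies any two analytic discs whose sum is embedded in $\mathbb R^4$, where there is no normal space at all. In both examples, sufficient nonlinearity would require $D\ge10$.

The next examples show the role of the hypotheses.

* *Compactness.* The paraboloid $(u,v,u^2+v^2)$ remains additive after any rotation of $(u,v)$.
* *Connectedness.* We have $\{0,1\}+\{0,2,4\}=\{0,3\}+\{0,1,2\}$, and both sums are injective.
* *Embedding.* The disc of radius $2$ equals $\Gamma+(-\Gamma)$ for every convex curve $\Gamma$ of constant width $2$.
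* *Analyticity in Thm. 3.* A product of two smooth closed plane curves containing segments has a flat patch, on which the coordinates can be rotated.

## 6 Conclusion

For analytic additive decoders on closed manifolds and balls, the data manifold determines the factors. For closed factors, this information is present in every open patch and can be recovered stably by minimizing reconstruction error. We do not know whether Thm. 1 holds for all $C^\infty$ submanifolds, or whether Thm. 2 extends to arbitrary factors with boundary.

# Supplementary

## A Translating a Closed Summand

**Lemma 1.** *Let $\mathcal M=A\oplus Y$, where $Y$ is closed (possibly a point) and $A$ may have a boundary.*

*(a) If $a\in A$ and $v\perp T_aA$, then $v\perp T_{a+y}\mathcal M$ for some $y\in Y$.*

*(b) If $\mathcal M$ is closed and analytic, then $A$ is analytic.*

*(c) If also $\mathcal M=A'\oplus Y$ and $A\cap A'\neq\emptyset$, then $A=A'$.*

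*Proof.* For (a), let $y$ maximize $\langle v,\cdot\rangle$ on $Y$.

Now take a basis $(v_k)$ of $(T_aA)^\perp$ and corresponding points $y_k$ from (a). Choose functions $\Phi_k$, defined near $a+y_k$, that vanish on $\mathcal M$ and have gradient $v_k$ at that point. Near $a$, the equations $\Phi_k(u+y_k)=0$ define a boundaryless manifold $\tilde A$ of dimension $\dim A$. It contains every $u$ near $a$ with $u+Y\subset\mathcal M$.

In case (b), the $\Phi_k$ can be taken analytic and $A=\tilde A$ near $a$. This proves (b).

For (c), let $a\in A\cap A'$. Both sets lie in $\tilde A$ near $a$, and $a$ is an interior point of either exactly when $a+Y$ lies in the interior of $\mathcal M$. So the intersection of their interiors is open and closed in each interior.

This intersection is nonempty. Indeed, if $a$ is a boundary point, take a curve in $\tilde A$ whose initial velocity points strictly into $A$. That velocity points strictly into $\mathcal M$ at $a+y$, hence strictly into $A'$, so the curve enters both interiors. The interiors are connected and dense, so $A=A'$. ∎

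## B The Volume Obstruction

We use two published facts about a compact analytic subset $A$ of Euclidean space, of dimension $p$.

* $A$ has a finite triangulation whose realizing homeomorphism extends to a $C^1$ map on a neighbourhood of the complex. Czapla and Pawłucki (2018) prove this for compact sets definable in an o-minimal structure, which include compact analytic sets.
* $A$ has a fundamental class modulo 2, so $H_p(A;\mathbb Z_2)\ne0$ (Borel and Haefliger 1961).

**Lemma 2.** *Let $A,B\subset\mathbb R^\ell$ be compact analytic sets of dimensions $p,q\ge1$. If addition is injective on $A\times B$, then $\ell\ge p+q+2$.*

*Proof.* The set $X=A+B$ is homeomorphic to $A\times B$. By the Künneth formula, $H_{p+q}(X;\mathbb Z_2)\ne0$. Alexander duality gives $\ell\ge p+q+1$.

Suppose that equality holds. Then the same duality shows that $\mathbb R^\ell\setminus X$ has a bounded component $\Omega$. With real coefficients, it identifies $H_{\ell-1}(X;\mathbb R)$, through winding numbers, with the locally constant functions on $\mathbb R^\ell\setminus X$ that vanish near infinity. So some real cycle $\zeta$ on $X$ has winding number $\mathbf 1_\Omega$.

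By the Künneth formula in top degree, we may take $\zeta$ to be a finite sum of images under addition of products $\alpha\times\beta$. Here $\alpha$ is a simplicial $p$-cycle of $A$ and $\beta$ is a simplicial $q$-cycle of $B$. All cells are $C^1$, so $X$ has Lebesgue measure zero.

Stokes' theorem and the degree formula, applied to the cone over $\zeta$, give
$$\int_\zeta x^1\,dx^2\wedge\cdots\wedge dx^\ell=\operatorname{vol}\Omega>0.\tag{5}$$

On the other hand, each product contributes
$$\int_{\alpha\times\beta}(a^1+b^1)\,(da^2+db^2)\wedge\cdots\wedge(da^\ell+db^\ell).$$
Expand the integrand. Only terms of bidegree $(p,q)$ contribute, and each is a product of an integral over $\alpha$ and an integral over $\beta$.

In a term with coefficient $a^1$, the form integrated over $\beta$ has constant coefficients and degree $q\ge1$. It is exact, so its integral over the cycle $\beta$ is zero. Terms with coefficient $b^1$ vanish in the same way, because $p\ge1$. This contradicts Eq. (5). ∎

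## C Proof of Proposition 1

Let $\Lambda=\{(x,\nu):x\in\mathcal M,\ \nu\perp T_x\mathcal M\}$, a manifold of dimension $D$.

**Lemma 3.** *Let $\nu_0$ be a smooth normal field on an open set $U\subset\mathcal M$, with $\mathrm{II}_{\nu_0}$ positive definite. Let $(x,\eta)\in\Lambda|_U$ maximize the number of distinct eigenvalues of $S=\mathrm{II}_{\nu_0}^{-1}\mathrm{II}_\eta$, and let $E$ be an eigenspace of dimension $m\ge2$. Then there exist:*

* *a normal vector $\nu$ at $x$ with $\ker\mathrm{II}_\nu=E$;*
* *an $m$-dimensional submanifold $F\ni x$ of critical points of $\langle\nu,\cdot\rangle|_{\mathcal M}$;*
* *a linear subspace $V$ of dimension $m+1$ with $F\subset x+V$.*

*Proof.* The operator $S$ is self-adjoint for $\mathrm{II}_{\nu_0}$. Adding $t\nu_0$ to $\eta$ adds $t$ to all its eigenvalues. Choose $\nu=\eta+t\nu_0$ so that the eigenvalue on $E$ becomes zero.

The number of distinct eigenvalues is still maximal at $(x,\nu)$, so no eigenvalue splits nearby. The zero eigenvalue therefore continues to a smooth function $\lambda$ on a neighbourhood in $\Lambda$, with a smooth eigenbundle $E$ of rank $m$. Since $d\lambda(0,\nu_0)=1$, the set $\Sigma=\{\lambda=0\}$ is a hypersurface. Along $\Sigma$, the bundle $E$ is the kernel of the second fundamental form.

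Differentiating the normality condition shows that, for $v\in T_x\mathcal M$, the vector $(v,\dot\nu)$ is tangent to $\Lambda$ exactly when
$$\langle\dot\nu,w\rangle+\mathrm{II}_\nu(v,w)=0\quad\text{for all }w\in T_x\mathcal M.\tag{6}$$
Let $G(x,\nu)=\nu$. By Eq. (6), at each point of $\Sigma$ the kernel of $dG$ is $E\times\{0\}$, and the image of $dG$ is orthogonal to $E$.

We claim that $E\times\{0\}$ is tangent to $\Sigma$. For sections $w,w'$ of $E$ and a local parametrization $\phi$, we have
$$\langle\nu,\partial^2\phi(w,w')\rangle=\lambda\,\mathrm{II}_{\nu_0}(w,w').$$
Differentiate at a point of $\Sigma$ in a direction $(v,0)$ with $v\in E$. The terms containing derivatives of $w$ or $w'$ vanish, which leaves
$$\langle\nu,\partial^3\phi(v,w,w')\rangle=d\lambda(v,0)\,\mathrm{II}_{\nu_0}(w,w').$$
The left side is symmetric in its three arguments. As $m\ge2$, we can choose $w=w'\neq0$ in $E$ with $\mathrm{II}_{\nu_0}(v,w)=0$. Then
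$$d\lambda(v,0)\,\mathrm{II}_{\nu_0}(w,w)=d\lambda(w,0)\,\mathrm{II}_{\nu_0}(v,w)=0,$$
which proves the claim.

Thus $G|_\Sigma$ has constant rank $D-1-m$. Locally its image is a submanifold $\Delta$ of that dimension. Its fibre through $(x,\nu)$ is $F\times\{\nu\}$, where $F$ is a connected $m$-manifold tangent to $E$.

At each point of this fibre, $dG(T\Sigma)$ is the same space $T_\nu\Delta$, and it is orthogonal to $E$. So $F\subset x+V$ with $V=(T_\nu\Delta)^\perp$. Since $\nu$ is normal to $\mathcal M$ along $F$, all points of $F$ are critical. ∎

*Proof of Prop. 1.* The summands are analytic by Lemma 1(b). Mixed derivatives of the addition map vanish, so every $\mathrm{II}_\eta$ is block diagonal.

At a point $x$ of $\mathcal M$ farthest from the origin, $\mathrm{II}_{-x}$ is positive definite. We may therefore choose $U$, $\nu_0$, $(x,\eta)$ and $S$ as in Lemma 3.

Suppose that block $i$ of $S$ shares an eigenvalue with another block. Write $\mathcal M=\mathcal M_i\oplus Y$ and $x=a+b$. The eigenspace splits as $E_1\oplus E_2$, with $E_1\subset T_a\mathcal M_i$ and $E_2\subset T_bY$ of dimensions $m_1,m_2\ge1$. Lemma 3 provides $\nu$, $F$ and $V$, with
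$$\dim F=m_1+m_2,\qquad \dim V=m_1+m_2+1.$$

The Hessian of $\langle\nu,\cdot\rangle|_{\mathcal M_i}$ at $a$ has corank $m_1$. By the implicit function theorem, its nearby critical points lie in an $m_1$-dimensional submanifold $C_1\subset\mathcal M_i$. Define $C_2\subset Y$ in the same way.

A point of $\mathcal M$ is critical exactly when both of its components are. So $F\subset C_1+C_2$ near $x$. These two manifolds have the same dimension, and hence coincide near $x$. After shrinking, we get $C_1-a\subset V$ and $C_2-b\subset V$.

Now consider the sets
$$A=(\mathcal M_i-a)\cap V,\qquad B=(Y-b)\cap V.$$
They are compact and analytic, of dimensions at least $m_1$ and $m_2$. Addition is injective on $A\times B$. Lemma 2 gives $\dim V\ge m_1+m_2+2$, a contradiction.

The conclusion therefore holds at the triple $(x,\nu_0(x),\eta)$. To pass to almost all triples, let
$$\chi_i(t)=\det\big((\mathrm{II}_\eta-t\,\mathrm{II}_\nu)|_{T\mathcal M_i}\big),$$
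with determinants computed in orthonormal bases. The function
$$\det\mathrm{II}_\nu\cdot\prod_{i<k}\operatorname{Res}(\chi_i,\chi_k)$$
is analytic on the connected manifold of triples, and is not identically zero. Its zero set is closed and has measure zero. ∎

**Lemma 4.** *In the setting of Prop. 1, let $T$ be a continuous field of tangent endomorphisms on an open subset of $\mathcal M$. If $\mathrm{II}_\nu(Tu,v)=\mathrm{II}_\nu(u,Tv)$ for all $u,v,\nu$, then $T$ commutes with every $P_i$.*

*Proof.* Take a triple as in Prop. 1 and put $S=\mathrm{II}_\nu^{-1}\mathrm{II}_\eta$. Then
$$\mathrm{II}_\nu(STu,v)=\mathrm{II}_\eta(u,Tv)=\mathrm{II}_\nu(Su,Tv)=\mathrm{II}_\nu(TSu,v),$$
so $ST=TS$. The blocks of $S$ have coprime characteristic polynomials, so each $P_i$ is a polynomial in $S$. Hence $TP_i=P_iT$ on a dense set, and everywhere by continuity. ∎

## D Proofs of Theorems 1–3

*Proof of Thm. 3.* Let $G_j(w_j)\subset\mathbb R^D$ be the image of $dg_j$, and let $Q_j$ be the projections of the splitting $T\mathcal M=\bigoplus_jG_j$. Since $g$ is additive, the second fundamental forms are block diagonal for this splitting. Lemma 4 gives $P_iQ_j=Q_jP_i$.

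Let $u$ be a coordinate on $\mathcal W_j$ and $v$ a coordinate on $\mathcal W_l$, with $l\ne j$. By commutation,
$$\partial_u(\pi_i\circ g)=P_i\,\partial_ug_j\in G_j(w_j).$$
This subspace does not depend on $v$, so $\partial_v\partial_u(\pi_i\circ g)\in G_j$. By symmetry the same vector lies in $G_l$, so it is zero. Therefore
$$\pi_i\circ g=\sum_je_{ij}(w_j),\qquad de_{ij}=P_i\,dg_j.\tag{7}$$

The rank of $de_{ij}$ is $r_{ij}=\operatorname{tr}(P_iQ_j)$. It is continuous and integer valued, hence constant. Since $\sum_ir_{ij}=\dim\mathcal W_j$, statement 2 follows.

By the constant rank theorem, the local images of the $e_{ij}$ are submanifolds with tangent spaces $P_iQ_jT\mathcal M$. As $j$ varies, these spaces form a direct sum equal to $T\mathcal M_i$. So the local images give an additive chart of $\mathcal M_i$. If $\mathcal M_i$ is locally indecomposable, only one $r_{ij}$ can be positive, which proves statement 3. ∎

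*Proof of Thm. 1.* All summands are analytic by Lemma 1(b). Let $\rho_j:\mathcal M\to\mathcal N_j$ be the projections of the second decomposition. As every summand contains $0$, the maps $\pi_i$ and $\rho_j$ are retractions of $\mathcal M$.

Apply Eq. (7) in both directions. This gives
$$\pi_i=\sum_j\pi_i\rho_j,\qquad \rho_j=\sum_i\rho_j\pi_i,\qquad d(\pi_i\rho_j)=P_iQ_j=Q_jP_i=d(\rho_j\pi_i).$$
Both compositions fix $0$, so $\pi_i\rho_j=\rho_j\pi_i$. This map is an analytic retraction onto $\mathcal M_{ij}=\mathcal M_i\cap\mathcal N_j$, which is therefore a closed submanifold.

If $x_j\in\mathcal M_{ij}$ for all $j$, then $x=\sum_jx_j$ lies in $\mathcal M$ and $\pi_ix=\sum_j\pi_ix_j=x$. So addition maps $\prod_j\mathcal M_{ij}$ into $\mathcal M_i$, with inverse $(\rho_j)_j$. This and the symmetric statement give Eq. (2).

A decomposition into indecomposables exists by induction on dimension. For two such decompositions, each row and each column of $(\mathcal M_{ij})$ has exactly one entry other than $\{0\}$. These entries match the summands. ∎

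*Proof of Thm. 2.* Let $\mathcal M_i$ and $\mathcal N_j$ be the summands of $f$ and $g$. The *depth* of a latent point is the number of its components that lie on a boundary. The $C^1$ diffeomorphism $g^{-1}\circ f$ preserves tangent cones, and hence depth.

Both decoders thus have the same number $r$ of ball factors, which we list first. Translate so that a point of depth $r$, and all its components in both decompositions, are $0$.

For $i\le r$, let $Z_i$ be the component of $\partial\mathcal M_i$ through $0$. It is a sphere or a point. For $i>r$, let $Z_i=\mathcal M_i$. Define $Z'_j$ likewise for $g$. The component through $0$ of the set of points of depth $r$ is the closed analytic manifold
$$Z=\bigoplus_iZ_i=\bigoplus_jZ_j'.$$
Spheres are indecomposable, by the Künneth formula modulo 2. So Thm. 1 shows that the lists $(Z_i)$ and $(Z'_j)$ have the same members of positive dimension.

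Exactly $r$ components of the set of points of depth $r-1$ have closures containing $Z$. After reordering, these closures are
$$F_i=\mathcal M_i\oplus Y_i=\mathcal N_i\oplus Y_i',\qquad Y_i=\bigoplus_{k\ne i}Z_k,\quad Y_i'=\bigoplus_{k\ne i}Z_k',\qquad i\le r.$$

The inclusion of $Z_i$ in $F_i$ is null-homotopic. Every other $Z_k$ of positive dimension is a closed manifold and a retract of $F_i$, so its inclusion is not null-homotopic. The same holds for the primed list.

It follows that $Z_i=Z_i'$ for $i\le r$, including the case in which both are points. Hence $Y_i=Y_i'$, and the boundaryless summands agree up to order. Finally, Lemma 1(c) gives $\mathcal M_i=\mathcal N_i$ for $i\le r$. ∎

## E Proof of Theorem 4

Give each $\mathcal M_i$ its normalized volume and $\mathcal M$ the product measure, which is comparable to the sampling law. Let $\Pi_x$ and $\Pi^i_a$ be the orthogonal projections onto the normal spaces of $\mathcal M$ and $\mathcal M_i$.

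For a tuple $\xi=(\xi_i)$ of $L^2$ normal fields on the $\mathcal M_i$, define
$$L\xi(x)=\Pi_x\sum_i\xi_i(\pi_ix).$$
The translations of the summands that preserve their sum give the space
$$\mathcal K=\Big\{(\Pi^ic_i)_i:\ c_i\in\mathbb R^D,\ \sum_ic_i=0\Big\}.$$
The map $c\mapsto(\Pi^ic_i)_i$ is injective, since $c_i$ is normal to $\mathcal M_i$ where $\langle c_i,\cdot\rangle$ is maximal.

**Lemma 5.** *There is $C$ such that $\|\xi\|_2\le C\|L\xi\|_2$ for all $\xi\perp\mathcal K$.*

*Proof.* Write $\mathcal M=\mathcal M_i\oplus Y_i$. Averaging over $Y_i$ gives
$$\int_{Y_i}L\xi(a+y)\,dy=B_i(a)\xi_i(a)+(R_i\xi)(a),\qquad B_i(a)=\int_{Y_i}\Pi_{a+y}\,dy,$$
where $R_i$ is an integral operator with smooth kernel. By Lemma 1(a), $B_i(a)$ is positive definite on the normal space of $\mathcal M_i$.

Thus $\|\xi\|_2\le C(\|L\xi\|_2+\|R\xi\|_2)$ with $R=(R_i)$ compact, and every element of $\ker L$ is smooth. By the usual compactness argument, $L$ is bounded below on $(\ker L)^\perp$. Clearly $\mathcal K\subset\ker L$, so it remains to prove the reverse inclusion.

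Let $L\xi=0$. Then $X=\sum_k\xi_k\circ\pi_k$ is a tangent field. Put
$$p_i=\xi_i\circ\pi_i-P_iX=(I-P_i)X-\sum_{k\ne i}\xi_k\circ\pi_k.$$
The first expression shows that $dp_i$ maps $TY_i$ into $T\mathcal M_i$. The second shows that it maps $T\mathcal M_i$ into $TY_i$.

In particular, the one-form $\langle\nu,dp_i\rangle$ vanishes for every local normal field $\nu$. Taking its exterior derivative gives $\mathrm{II}_\nu(dp_i\,u,v)=\mathrm{II}_\nu(u,dp_i\,v)$. By Lemma 4, $dp_i$ preserves the two blocks. Since it also interchanges them, it is zero.

So $p_i$ is a constant $c_i$. Then $\xi_i=\Pi^ic_i$ and $\sum_ic_i=X-X=0$. ∎

*Proof of Thm. 4.* We fix a small $\kappa>0$ at the end. In Steps 1–4, constants $C$ do not depend on $\kappa$, $g$ or $N$.

*Step 1: reduction to normal graphs.* The closure of $\mathcal G$ is compact in $C^1$. Suppose that $g^*$ in this closure has population loss zero. Its image contains $\mathcal M$, and so equals $\mathcal M$, because both are closed manifolds of the same dimension. By Thm. 1, its $K$ summands are the $\mathcal M_i$, up to order and translation.

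Hoeffding's inequality on a finite net of $\mathcal G$ bounds the difference between empirical and population loss uniformly by any fixed tolerance. For large $N$ this holds with probability at least $1-1/(2N)$.

By compactness, there is then $\varepsilon_0(\kappa)>0$ with the following property. On this event, every $g$ with $\mathcal L(g)\le\varepsilon_0$ has summands
$$\mathcal N_i=\{a+\xi_i(a):a\in\mathcal M_i\},\qquad \|\xi\|_{C^1}\le\kappa,\quad\|\xi\|_{C^s}\le C,$$
with $\xi_i$ normal, after reordering and translations of total sum zero.

We may also arrange that $\xi\perp\mathcal K$. Indeed, under translations $c$ with $\sum_ic_i=0$, the derivative of the $\mathcal K$-component of $\xi$ is close to the isomorphism $c\mapsto(\Pi^ic_i)_i$. The inverse function theorem gives a small translation that cancels this component. Decreasing $\varepsilon_0$ preserves the displayed bounds.

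*Step 2: linearization.* Put $v=\sum_i\xi_i\circ\pi_i$, so that $g(\mathcal Z)=\{x+v(x):x\in\mathcal M\}$. The supremum and the Lipschitz constant of $v$ are at most $C\kappa$.

Let $x'+v(x')$ be a point of $g(\mathcal Z)$ nearest to $x$. Its distance from $x$ is at most $|v(x)|$, so $|x'-x|\le4|v(x)|$ for small $\kappa$. Now write
$$v(x)=\big(x'+v(x')-x\big)-(x'-x)-\big(v(x')-v(x)\big).$$
Applying $\Pi_x$ and using $|\Pi_x(x'-x)|\le C|x'-x|^2$, we get
$$|L\xi(x)|\le\operatorname{dist}(x,g(\mathcal Z))+C\kappa\sum_i|\xi_i(\pi_ix)|.\tag{8}$$

*Step 3: sampling.* Subdivide a fixed smooth triangulation of each $\mathcal M_i$ into shape-regular cells of size comparable to $h\le1$. Let $\mathcal V_h$ consist of the tuples of normal fields that are polynomial of degree less than $s$ on each cell, in fixed charts and frames. Then
$$\dim\mathcal V_h\le Ch^{-d},\qquad \|\zeta\|_\infty^2\le Ch^{-d}\|\zeta\|_2^2\quad\text{for }\zeta\in\mathcal V_h.$$
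By Taylor's theorem, each $\xi$ from Step 1 is uniformly within $Ch^s$ of some $\zeta\in\mathcal V_h$.

We use the matrix Bernstein inequality (Tropp 2012) in the following form. Take $N$ i.i.d. positive semidefinite $m\times m$ matrices of norm at most $R$, whose expectation has norm at most $C$. Their average deviates from this expectation by more than $\tau\le1$ in norm with probability at most $2m\exp(-cN\tau^2/R)$, where $c>0$ depends only on $C$.

Apply it with $\tau=\kappa^2$ to the two quadratic forms
$$\zeta\mapsto|L\zeta(x_k)|^2,\qquad \zeta\mapsto\sum_i|\zeta_i(\pi_ix_k)|^2$$
on $\mathcal V_h$. Here $m,R\le Ch^{-d}$. Choose $h^d=C_\kappa\log N/N$ with $C_\kappa$ large. Writing $\|\cdot\|_N$ for the empirical $L^2$ norms, we obtain with probability at least $1-1/(2N)$ that
$$\|\zeta\|_N\le C\|\zeta\|_2,\qquad\|L\zeta\|_2\le C\|L\zeta\|_N+C\kappa\|\zeta\|_2\qquad\text{for all }\zeta\in\mathcal V_h.\tag{9}$$
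By approximation, both inequalities hold for $\xi$ with an extra term $Ch^s$.

*Step 4: conclusion.* Lemma 5, Eq. (9) and Eq. (8) give
$$\|\xi\|_2\le C\|L\xi\|_2\le C\big(\sqrt{\mathcal L(g)}+h^s+\kappa\|\xi\|_2\big).$$
Fix $\kappa$ so small that the last term can be absorbed on the left. Since $\operatorname{dist}(a,\mathcal N_i)\le|\xi_i(a)|$, Eq. (4) follows when $\mathcal L(g)\le\varepsilon_0$.

When $\mathcal L(g)>\varepsilon_0$, translate each $\mathcal N_i$ to meet $\mathcal M_i$. The left side of Eq. (4) is then at most $\sum_i\operatorname{diam}\mathcal M_i$, so the bound holds after enlarging the constant. ∎
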